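\documentclass[a4paper,12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{enumerate,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Q}[2]{\mathcal{Q}_{#1\leftarrow #2}}
\newcommand{\Lip}[2]{\mathcal{L}_{#1\leftarrow #2}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}

\title{Sharp convergence rates for relocated fixed-point iterations\\ with nonsummable stepsize variation}
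\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the stepsize of a relocated fixed-point iteration may vary when the algorithmic operators satisfy a H\"older error bound with exponent $\theta\in(0,1]$. Let $1+e_n$ be the Lipschitz constant of the $n$th relocator. For $\theta=1$, Atenas, Simi and Tam proved linear convergence when $\sum_ne_n<+\infty$ and the stepsizes converge linearly. We show that $e_n\to0$ is enough for the iterates to approach a single relocated fixed point at a linear rate, even if the stepsizes have no limit. For $\theta<1$, we show that the sharp condition is $\sum_ne_n^{(2-\theta)/(2-2\theta)}<+\infty$, and we obtain polynomial rates. A Douglas--Rachford example in $\RR^3$ shows that none of the exponents can be improved. We apply the results to the relocated Douglas--Rachford and Malitsky--Tam algorithms.
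\end{abstract}

\section{Introduction}

Splitting algorithms are usually studied through an iteration $x_{n+1}=T_\gamma x_n$, where $T_\gamma$ is an averaged operator on a real Hilbert space $\HH$ and $\gamma>0$ is a stepsize. A good stepsize is rarely known in advance, so one would like to adjust it while the algorithm runs.

Take, for instance, the problem of finding a zero of $A_1+A_2$ with $A_1,A_2$ maximally monotone. The Douglas--Rachford method \cite{LM} iterates
\begin{equation}\label{eq:DR}
T_\gamma:=\Id-J_{\gamma A_1}+J_{\gamma A_2}(2J_{\gamma A_1}-\Id).
\end{equation}
Its fixed points have the form $z+\gamma u$ for a primal-dual solution $(z,u)$, so they move whenever $\gamma$ does. Atenas, Bauschke, Dao and Tam \cite{ABDT} compensate for this with \emph{fixed-point relocators} $\Q\delta\gamma$, which carry $\Fix T_\gamma$ onto $\Fix T_\delta$. The resulting \emph{relocated fixed-point iteration} is
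\begin{equation}\label{eq:iter}
x_{n+1}:=\Q{\gamma_{n+1}}{\gamma_n}T_{\gamma_n}x_n\quad\forall n\in\NN.
\end{equation}
Write $1+e_n$ for the Lipschitz constant of $\Q{\gamma_{n+1}}{\gamma_n}$. Weak convergence of \eqref{eq:iter} is proved in \cite{ABDT}, and for conically averaged operators in \cite{ADT}, when $(\gamma_n)$ converges and $\sum_ne_n<+\infty$. The work closest to ours is that of Atenas, Simi and Tam \cite[Theorem~3.7]{AST}. They obtain $R$-linear convergence by adding a linear error bound, Lipschitz dependence of the relocators on the stepsize, and $R$-linear convergence of $(\gamma_n)$. They also ask for an extension to H\"older error bounds \cite[Section~6]{AST}.

Summability conditions are common elsewhere too. They are imposed on the non-stationary Douglas--Rachford methods of Liang, Fadili and Peyr\'e \cite{LFP} and of Lorenz and Tran-Dinh \cite{LT}, on the penalty updates of He, Yang and Wang \cite{HYW}, and on the variable metric quasi-Fej\'er sequences of Combettes and V\~u \cite{CV}. For operators with a common fixed point, rates under linear, H\"older and more general error bounds are given in \cite{BNP}, \cite{BLT} and \cite{LL}, respectively. In particular, Borwein, Li and Tam \cite{BLT} show that an error bound with exponent $\theta<1$ gives the rate $O(n^{-\lambda})$, where
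\begin{equation}\label{eq:lambda}
\lambda:=\frac{\theta}{2(1-\theta)}.
\end{equation}

In this paper, we extend \cite[Theorem~3.7]{AST} to every exponent $\theta$ and replace summability by a sharp condition. Without summability, the iterates may approach the fixed-point sets and still drift along them forever. We bound this drift (Lemma~\ref{l:drift}) and so compare $x_n$ with $c_n=\Q{\gamma_n}{\gamma_0}c_0$ for a single point $c_0\in\Fix T_{\gamma_0}$. For the Douglas--Rachford method, $\|x_n-c_n\|$ controls the distance to one primal-dual solution. Our main result, Theorem~\ref{t:main}, gives the following.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Error bound & Stepsize condition & Behaviour of $\|x_n-c_n\|$\\ \hline
$\theta=1$ & $e_n\to0$ & tends to zero $R$-linearly\\
$\theta<1$ & $\sum_ne_n^{1+\lambda}<+\infty$ & tends to zero\\
$\theta<1$ & $e_n=O(n^{-a})$, \ $\frac1{1+\lambda}<a\le1$ & $O(n^{1-a(1+\lambda)})$\\
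$\theta<1$ & $\sum_ne_n<+\infty$ & $O(n^{-\lambda})$\\ \hline
\end{tabular}
\end{center}
Convergence of the stepsizes is not assumed. If the error bound holds only on bounded sets, the sole alternative to these conclusions is $\|x_n\|\to+\infty$, which cannot occur under the hypotheses of \cite{AST}. The condition in the second row is necessary for such a guarantee whenever $(e_n)$ decreases to zero (Proposition~\ref{p:necessary}). Both the threshold and the rate in the third row are optimal already for the Douglas--Rachford method in $\RR^3$ (Theorem~\ref{t:sharp}).

Section~\ref{s:prelim} collects background material and Section~\ref{s:main} contains the general theory. Section~\ref{s:DR} treats the Douglas--Rachford algorithm, including the lower bounds, and Section~\ref{s:MT} treats the Malitsky--Tam algorithm. Section~\ref{s:concl} concludes.

\section{Preliminaries}\label{s:prelim}

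We use the terminology of \cite{BC}. The resolvent of $A$ is $J_A:=(\Id+A)^{-1}$, the projection onto a nonempty closed convex set $C$ is $P_C$, and $t_+:=\max\{t,0\}$. For $\alpha\in(0,1)$, an operator $T\colon\HH\to\HH$ is \emph{$\alpha$-averaged} if
\begin{equation}\label{eq:avg}
\|Tx-Ty\|^2+\nu\|(\Id-T)x-(\Id-T)y\|^2\le\|x-y\|^2\quad\forall x,y\in\HH,\qquad\nu:=\frac{1-\alpha}\alpha.
\end{equation}
Its fixed-point set $\Fix T$ is then closed and convex. Projections and resolvents of maximally monotone operators are $\frac12$-averaged, and a composition of two $\frac12$-averaged operators is $\frac23$-averaged \cite[Chapters~4 and~23]{BC}. A sequence tends to zero \emph{$R$-linearly} if it is $O(q^n)$ for some $q\in(0,1)$.

\begin{definition}[Fixed-point relocator {\cite[Definition~4.1]{ABDT}}]\label{d:reloc}
Let $\emptyset\ne\Gamma\subseteq\RR_{++}$. Operators $(\Q\delta\gamma)_{\delta,\gamma\in\Gamma}$ on $\HH$ are \emph{fixed-point relocators} for $(T_\gamma)_{\gamma\in\Gamma}$, with constants $\Lip\delta\gamma\ge1$, if for all $\gamma,\delta,\epsilon\in\Gamma$:
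\begin{enumerate}[(i)]
\item $\Q\delta\gamma$ maps $\Fix T_\gamma$ bijectively onto $\Fix T_\delta$;
\item $\Q\delta\gamma x$ depends continuously on $\delta$ whenever $x\in\Fix T_\gamma$;
\item $\Q\epsilon\delta\Q\delta\gamma=\Q\epsilon\gamma$ on $\Fix T_\gamma$;
\item $\Q\delta\gamma$ is $\Lip\delta\gamma$-Lipschitz on $\HH$.
\end{enumerate}
\end{definition}

By (i) and (iii), $\Q\gamma\gamma=\Id$ on $\Fix T_\gamma$. Given $(\gamma_n)\subseteq\Gamma$, we call $(c_n)$ a \emph{track} if $c_0\in\Fix T_{\gamma_0}$ and $c_n=\Q{\gamma_n}{\gamma_0}c_0$ for all $n$. Such sequences were introduced in the proof of \cite[Theorem~4.5]{ABDT}. A track satisfies $c_m=\Q{\gamma_m}{\gamma_n}c_n$ for all $m,n$, and every point of $\Fix T_{\gamma_n}$ is the $n$th term of a track.

The second part of the next lemma adapts a standard recurrence estimate; see \cite[Lemma~2.12]{BLT}.

\begin{lemma}\label{l:rec}
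Let $\lambda>0$, $b\in(0,1)$ and $g(t):=\min\{1,t^{1/\lambda}\}$. Suppose $\ell_n\ge1$ and $d_n\ge0$ satisfy $d_{n+1}\le\ell_n(1-bg(d_n))d_n$ for all $n\in\NN$.
\begin{enumerate}[(i)]
\item If $\ell_n\to1$, then $d_n\to0$.
\item If $j<n$ and $d_j\le1$, then $d_n\le\ell_j\cdots\ell_{n-1}\bigl(\frac{\lambda}{b(n-j)}\bigr)^\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\epsilon>0$. For large $n$ we have $\ell_n\le1+bg(\epsilon)/2$. For such $n$, $d_n\ge\epsilon$ implies $d_{n+1}\le(1-bg(\epsilon)/2)d_n$, and $d_n<\epsilon$ implies $d_{n+1}\le2\epsilon$. Hence $d_n\le2\epsilon$ eventually.

(ii) We may assume $d_n>0$. For $j\le k\le n$, put $v_k:=d_k/(\ell_j\cdots\ell_{k-1})$. These numbers are positive, nonincreasing and at most $\min\{1,d_k\}$. Therefore $v_{k+1}\le(1-bv_k^{1/\lambda})v_k$. Since $(1-t)^{-1/\lambda}\ge1+t/\lambda$ on $[0,1)$, we get $v_{k+1}^{-1/\lambda}\ge v_k^{-1/\lambda}+b/\lambda$. Summing over $k$ gives the claim.
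\end{proof}

\section{Convergence rates of relocated fixed-point iterations}\label{s:main}

We work with the following error bound. For $\theta=1$ it is the uniform (bounded) linear regularity of \cite[Definition~3.1]{AST}. For a single operator, the bounded version is \cite[Definition~2.7]{BLT} with a uniform exponent.

\begin{definition}[Uniform H\"older regularity]
Let $\theta\in(0,1]$. A family $(T_\gamma)_{\gamma\in\Gamma}$ is \emph{uniformly boundedly $\theta$-regular} if each bounded set $S\subseteq\HH$ admits $\kappa>0$ with
\begin{equation}\label{eq:EB}
\dist(x,\Fix T_\gamma)\le\kappa\max\bigl\{\|x-T_\gamma x\|,\|x-T_\gamma x\|^\theta\bigr\}
\end{equation}
for all $x\in S$ and $\gamma\in\Gamma$. It is \emph{uniformly $\theta$-regular} if one can take $S=\HH$. For a single operator we omit the word ``uniformly''.
\end{definition}

In this section, $(T_\gamma)_{\gamma\in\Gamma}$ are $\alpha$-averaged operators with nonempty fixed-point sets, $(\Q\delta\gamma)$ are relocators for them, $(\gamma_n)\subseteq\Gamma$, and $(x_n)$ is generated by \eqref{eq:iter}. We abbreviate
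\begin{gather*}
F_n:=\Fix T_{\gamma_n},\qquad p_n:=P_{F_n}x_n,\qquad d_n:=\|x_n-p_n\|,\\
\ell_n:=\Lip{\gamma_{n+1}}{\gamma_n},\qquad e_n:=\ell_n-1,\qquad\Lambda_{j,k}:=\ell_j\cdots\ell_{k-1}\quad(\Lambda_{j,j}:=1).
\end{gather*}
When $\theta<1$, $\lambda$ is given by \eqref{eq:lambda}. Every track $(c_n)$ satisfies
\begin{equation}\label{eq:basic}
\|x_{n+1}-c_{n+1}\|\le\ell_n\|T_{\gamma_n}x_n-c_n\|\le\ell_n\|x_n-c_n\|.
\end{equation}
Taking the track through $p_n$ gives
\begin{equation}\label{eq:basic2}
d_{n+1}\le\ell_n\|T_{\gamma_n}x_n-p_n\|.
\end{equation}

The products $\Lambda_{j,k}$ may be unbounded. We only ask that relocation be well behaved on the fixed-point sets themselves.

\begin{assumption}\label{a:stable}
Every track is bounded, and there exists $M\ge1$ such that $\Q{\gamma_m}{\gamma_n}$ is $M$-Lipschitz on $F_n$ for all $m,n\in\NN$.
\end{assumption}

Case (a) of the next lemma covers our applications. Case (b) covers the setting of \cite[Theorem~3.7]{AST}.

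\begin{lemma}\label{l:stable}
Assumption~\ref{a:stable} holds if either
\begin{enumerate}[(a)]
\item $\Gamma$ is compact and $\sup_{\delta,\gamma\in\Gamma}\Lip\delta\gamma<+\infty$, or
\item $\gamma_n\to\gamma^*\in\Gamma$ and $\sum_ne_n<+\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases $(\gamma_n)$ lies in a compact subset of $\Gamma$, so tracks are bounded by Definition~\ref{d:reloc}(ii). The Lipschitz bound is immediate in case (a). In case (b), let $\Lambda:=\prod_n\ell_n<+\infty$. By Definition~\ref{d:reloc}(iii), $\Q{\gamma_m}{\gamma_n}$ is $\Lambda$-Lipschitz on $F_n$ when $m\ge n$. Letting $m\to\infty$ shows the same for $\Q{\gamma^*}{\gamma_n}$. For arbitrary $m,n$ we have $\Q{\gamma_m}{\gamma_n}=\Q{\gamma_m}{\gamma_0}\Q{\gamma_0}{\gamma^*}\Q{\gamma^*}{\gamma_n}$ on $F_n$, so we can take $M=\Lambda^2\Lip{\gamma_0}{\gamma^*}$.
\end{proof}

A Fej\'er monotone sequence never moves away from its current term by more than twice that term's distance to the target set (cf.\ \cite[Fact~2.3]{BLT}). The version of this estimate in \cite{AST} carries the factor $\prod_n\ell_n$, which may be infinite here. The following lemma avoids the product by restarting the estimate at suitable indices. It requires no error bound.

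\begin{lemma}[Drift along the fixed-point sets]\label{l:drift}
Suppose Assumption~\ref{a:stable} holds, and set $\pi_n:=\Q{\gamma_0}{\gamma_n}p_n\in F_0$. Then
\begin{equation}\label{eq:drift}
\|\pi_m-\pi_n\|\le M\Bigl(2d_n+4\sum_{k=n}^{m-1}e_kd_k\Bigr)\quad\forall m>n.
\end{equation}
Consequently, if $\Delta_n:=d_n+\sum_{k\ge n}e_kd_k$ is finite and tends to zero, then there is a track $(c_n)$ with $\|x_n-c_n\|\le4M^2\Delta_n$ for all $n$.
\end{lemma}
\begin{proof}
For $j\le k$, put $D_{j,k}:=\Lambda_{j,k}d_j$. Applying \eqref{eq:basic} to the track through $p_j$ gives $\|x_k-\Q{\gamma_k}{\gamma_j}p_j\|\le D_{j,k}$. Since $P_{F_k}$ is nonexpansive and fixes $\Q{\gamma_k}{\gamma_j}p_j$, the same bound holds with $p_k$ in place of $x_k$. Applying $\Q{\gamma_0}{\gamma_k}$ yields
\begin{equation}\label{eq:block}
\|\pi_k-\pi_j\|\le MD_{j,k}.
\end{equation}
Define $n=j_0<j_1<\dots<j_s=m$ by letting $j_{i+1}$ be the smallest $k>j_i$ such that $D_{j_i,k}\ge2d_k$ or $k=m$. Consider one block $(j,k)=(j_i,j_{i+1})$ and write $W:=\sum_{l=j}^{k-1}e_ld_l$. By construction, $D_{j,l}\le2d_l$ for $j\le l<k$. Hence
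$$D_{j,k}=d_j+\sum_{l=j}^{k-1}e_lD_{j,l}\le d_j+2W.$$
If $k<m$, then $D_{j,k}\ge2d_k$, and so
$$D_{j,k}\le2(D_{j,k}-d_k)\le2(d_j-d_k)+4W.$$
For the last block we use $D_{j,k}\le2d_j+4W$. When these bounds are added, the distances telescope, and \eqref{eq:block} gives \eqref{eq:drift}.

If $\Delta_n\to0$, then $(\pi_n)$ is a Cauchy sequence in the closed set $F_0$. Let $c_0$ be its limit and $(c_n)$ the corresponding track. Since $p_n=\Q{\gamma_n}{\gamma_0}\pi_n$, letting $m\to\infty$ in \eqref{eq:drift} gives
$$\|x_n-c_n\|\le d_n+M\|\pi_n-c_0\|\le(1+2M^2)d_n+4M^2\sum_{k\ge n}e_kd_k\le4M^2\Delta_n,$$
as claimed.
\end{proof}

It remains to control $d_n$ and $\sum_ke_kd_k$, which is the role of the error bound. From now on, $g(t):=\min\{1,t^{1/\lambda}\}$ if $\theta<1$, and $g\equiv1$ if $\theta=1$.

\begin{lemma}\label{l:step}
Let $\kappa>0$ and $b:=\frac12\min\{1,\nu\kappa^{-2},\nu\kappa^{-2/\theta}\}$.
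\begin{enumerate}[(i)]
\item If \eqref{eq:EB} holds at $(x,\gamma)$, $p:=P_{\Fix T_\gamma}x$ and $d:=\|x-p\|$, then $\|T_\gamma x-p\|\le(1-bg(d))d$.
\item If \eqref{eq:EB} holds at $(x_n,\gamma_n)$, then $d_{n+1}\le\ell_n(1-bg(d_n))d_n$. If also $e_n\le b/2$, then
\begin{equation}\label{eq:tele}
d_{n+1}+e_nd_n\le d_n+\chi_n,\qquad\text{where }\chi_n:=\begin{cases}0&\text{if }\theta=1,\\2(2/b)^\lambda e_n^{1+\lambda}&\text{if }\theta<1.\end{cases}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:EB}, $\|x-T_\gamma x\|\ge\min\{d/\kappa,(d/\kappa)^{1/\theta}\}$. Since $2/\theta=2+1/\lambda$ when $\theta<1$, this gives $\nu\|x-T_\gamma x\|^2\ge2bg(d)d^2$. Now \eqref{eq:avg} yields $\|T_\gamma x-p\|^2\le(1-2bg(d))d^2\le(1-bg(d))^2d^2$.

(ii) The first inequality follows from (i) and \eqref{eq:basic2}. It implies
$$d_{n+1}+e_nd_n-d_n\le(2e_n-bg(d_n))d_n.$$
The right-hand side is positive only if $g(d_n)<2e_n/b\le1$. In that case $\theta<1$ and $d_n<(2e_n/b)^\lambda$, so the right-hand side is at most $\chi_n$.
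\end{proof}

We can now state the main result.

\begin{theorem}[Rates of relocated fixed-point iterations]\label{t:main}
Suppose Assumption~\ref{a:stable} holds and let $\theta\in(0,1]$. Suppose that $(T_\gamma)_{\gamma\in\Gamma}$ is uniformly $\theta$-regular, or that it is uniformly boundedly $\theta$-regular and $(x_n)$ is bounded. Let $\kappa>\sqrt\nu$ be such that \eqref{eq:EB} holds at every $(x_n,\gamma_n)$.
\begin{enumerate}[(i)]
\item Let $\theta=1$, $\rho:=\sqrt{1-\nu/\kappa^2}$ and $\bar\ell:=\limsup_n\Lambda_{0,n}^{1/n}$. If $\bar\ell\rho<1$, then some track satisfies
$$\limsup_{n\to\infty}\|x_n-c_n\|^{1/n}\le\bar\ell\rho.$$
This applies, with $\bar\ell=1$, whenever $e_n\to0$.
\item Let $\theta<1$. If $e_n\to0$, then $d_n\to0$. If $\sum_ne_n^{1+\lambda}<+\infty$, then some track satisfies $\|x_n-c_n\|\to0$.
\item Let $\theta<1$. Suppose that $e_n=O(n^{-a})$ with $a\in(0,1]$, or that $\sum_ne_n<+\infty$ and $a:=1$. Then $d_n=O(n^{-a\lambda})$. If $a(1+\lambda)>1$, then some track satisfies
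$$\|x_n-c_n\|=O\bigl(n^{1-a(1+\lambda)}\bigr).$$
\end{enumerate}
The assertions about $\|x_n-c_n\|$ also hold for $\|T_{\gamma_n}x_n-c_n\|$. When one of them applies and $\gamma_n\to\gamma^*\in\Gamma$, both $(x_n)$ and $(T_{\gamma_n}x_n)$ converge strongly to $\Q{\gamma^*}{\gamma_0}c_0\in\Fix T_{\gamma^*}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:drift}, it suffices to estimate $d_n$ and $\Delta_n$.

(i) As in \cite{AST}, combining \eqref{eq:avg}, \eqref{eq:EB} and \eqref{eq:basic2} gives $d_{n+1}\le\ell_n\rho d_n$. Thus $d_k$ and $e_kd_k$ are both at most $\Lambda_{0,k+1}\rho^kd_0$, which is $O(q^k)$ for every $q\in(\bar\ell\rho,1)$. Hence $\Delta_n=O(q^n)$ for every such $q$.

(ii) Lemmas~\ref{l:step}(ii) and~\ref{l:rec}(i) give $d_n\to0$. Inequality \eqref{eq:tele} holds for all large $n$. If $\sum_n\chi_n<+\infty$, summing it gives $\sum_ne_nd_n<+\infty$, and so $\Delta_n\to0$.

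(iii) Let $j:=n-\lceil n^a/2\rceil$. For large $n$ we have $j\ge n/3$ and, by (ii), $d_j\le1$. Under either hypothesis, $\sum_{k=j}^{n-1}e_k=O(1)$, so $\Lambda_{j,n}=O(1)$. Lemma~\ref{l:rec}(ii) now gives $d_n=O(n^{-a\lambda})$. Either hypothesis also gives $\sum_{k=n}^{2n-1}e_k=O(n^{1-a})$, whence
$$\sum_{k=n}^{2n-1}e_kd_k=O\bigl(n^{1-a(1+\lambda)}\bigr).$$
If the exponent is negative, we add these bounds for $n,2n,4n,\dots$. Since $-a\lambda\le1-a(1+\lambda)$, we obtain $\Delta_n=O(n^{1-a(1+\lambda)})$.

The final assertions follow from $\|T_{\gamma_n}x_n-c_n\|\le\|x_n-c_n\|$ and Definition~\ref{d:reloc}(ii).
\end{proof}

Next we examine the boundedness hypothesis, which is needed only when the error bound is not global.

\begin{proposition}[Boundedness of the iterates]\label{p:bounded}
Suppose Assumption~\ref{a:stable} holds, $(T_\gamma)_{\gamma\in\Gamma}$ is uniformly boundedly $\theta$-regular and $e_n\to0$. If $\theta<1$, suppose also that $\sum_ne_n^{1+\lambda}<+\infty$. Then $(x_n)$ is bounded in each of the following cases:
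\begin{enumerate}[(a)]
\item $\sum_ne_n<+\infty$;
\item $(x_n)$ has a bounded subsequence;
\item $F_0$ is bounded and $\sum_n1/\Lambda_{0,n}=+\infty$ (as happens if $e_n\le1/n$ for large $n$).
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a track $(c_n)$ and put $h_n:=\|x_n-c_n\|$. Case (a) follows from \eqref{eq:basic}.

(b) Choose $h>0$ such that $h_n\le h$ infinitely often. Let $S$ be the union of the closed balls of radius $13M^2h$ centred at the points $c_n$. This set is bounded; take $\kappa$ for it, and let $b$ and $\chi_k$ be as in Lemma~\ref{l:step}. Pick $n$ such that $h_n\le h$, $\sum_{k\ge n}\chi_k\le h$, and $e_k\le b/2$ for all $k\ge n$. Then $x_n\in S$, $d_n\le h$ and $\|\pi_n-c_0\|\le M\|p_n-c_n\|\le Mh$.

Suppose $x_n,\dots,x_{m-1}\in S$. Summing \eqref{eq:tele} gives $d_m+\sum_{k=n}^{m-1}e_kd_k\le2h$. By \eqref{eq:drift},
$$h_m\le d_m+M\bigl(\|\pi_m-\pi_n\|+\|\pi_n-c_0\|\bigr)\le2h+M(10Mh+Mh)\le13M^2h.$$
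Thus $x_m\in S$, and the claim follows by induction.

(c) By Assumption~\ref{a:stable}, $\bigcup_nF_n$ is bounded. If $(x_n)$ is unbounded, then (b) gives $d_n\to+\infty$. For $n$ so large that $d_n\ge1$, put $v_n:=p_n+(x_n-p_n)/d_n$. These points form a bounded set, $P_{F_n}v_n=p_n$ and $\|v_n-p_n\|=1$. Lemma~\ref{l:step}(i) therefore provides $b>0$, independent of $n$, with
$$\|T_{\gamma_n}x_n-p_n\|\le\|x_n-v_n\|+\|T_{\gamma_n}v_n-p_n\|\le(d_n-1)+(1-b).$$
By \eqref{eq:basic2}, $d_{n+1}/\Lambda_{0,n+1}\le d_n/\Lambda_{0,n}-b/\Lambda_{0,n}$ for all large $n$. This contradicts $\sum_n1/\Lambda_{0,n}=+\infty$.
\end{proof}

\begin{remark}
The series condition in (c) cannot be dropped. On $\RR$, let every $T_\gamma$ be the proximity operator of $|\cdot|$, which is boundedly $1$-regular, and let $\Q\delta\gamma:=(1+|\delta-\gamma|)\Id$ with $\Lip\delta\gamma:=1+|\delta-\gamma|$. Then $x_{n+1}=\ell_n(x_n-1)$ whenever $x_n\ge1$. If the series converges and $x_0\ge1+\sum_n1/\Lambda_{0,n}$, then $x_n\ge\Lambda_{0,n}\to+\infty$.
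\end{remark}

\begin{corollary}[The summable linear case]\label{c:recover}
Suppose $(T_\gamma)_{\gamma\in\Gamma}$ is uniformly boundedly $1$-regular, $\gamma_n\to\gamma^*\in\Gamma$ and $\sum_ne_n<+\infty$. Then there exists $x^*\in\Fix T_{\gamma^*}$ such that $x_n-\Q{\gamma_n}{\gamma^*}x^*$ and $T_{\gamma_n}x_n-\Q{\gamma_n}{\gamma^*}x^*$ tend to zero $R$-linearly. In particular, $x_n\to x^*$ $R$-linearly if and only if $\Q{\gamma_n}{\gamma^*}x^*\to x^*$ $R$-linearly.
\end{corollary}
\begin{proof}
Combine Lemma~\ref{l:stable}(b), Proposition~\ref{p:bounded}(a) and Theorem~\ref{t:main}(i), and set $x^*:=\Q{\gamma^*}{\gamma_0}c_0$.
\end{proof}

The remaining hypotheses of \cite[Theorem~3.7]{AST} give $\|\Q{\gamma_n}{\gamma^*}x^*-x^*\|\le L|\gamma_n-\gamma^*|$ for some $L>0$, with $\gamma_n\to\gamma^*$ $R$-linearly. That theorem is therefore contained in Corollary~\ref{c:recover}.

The next result is a converse to Theorem~\ref{t:main}(ii).

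\begin{proposition}[Necessity of the stepsize condition]\label{p:necessary}
Let $\theta\in(0,1)$, and let $(\bar e_n)\subseteq(0,1]$ be nonincreasing with $\bar e_n\to0$ and $\sum_n\bar e_n^{1+\lambda}=+\infty$. Then there is a relocated iteration of a uniformly $\theta$-regular family such that Assumption~\ref{a:stable} holds, $(\gamma_n)$ converges in $\Gamma$, $e_n=\bar e_n$ for all $n$, and $\|x_n\|\to+\infty$.
\end{proposition}
\begin{proof}
Let $\HH$ be the real Hilbert space of pairs $(\xi,t)$, where $\xi=(\xi^k)_{k\ge1}$ is a square-summable complex sequence and $t\in\RR$. For $k\ge0$, put $R_k:=2^{-k}$ and $\omega_k:=R_k^{1/(2\lambda)}$, and let $P_k$ be the projection of $\CC$ onto the disc $\{|\cdot|\le R_k\}$. For $\gamma,\delta\in\Gamma:=[1,2]$, define
$$(U\xi)^k:=\frac{P_k\xi^k}{1+i\omega_k},\qquad T_\gamma(\xi,t):=(U\xi,t),\qquad\Q\delta\gamma(\xi,t):=(\xi,t)+|\delta-\gamma|(\xi,\|\xi\|).$$
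The operator $T_\gamma$ is a projection followed by the resolvent of a bounded skew operator, so it is $\frac23$-averaged. The numbers $s_k:=|\xi^k-(U\xi)^k|$ satisfy
$$(1+\omega_k^2)s_k^2=(|\xi^k|-R_k)_+^2+\omega_k^2|\xi^k|^2.$$
Hence $\Fix T_\gamma=\{0\}\times\RR$. The operators $\Q\delta\gamma$ are the identity on this set, so they are relocators with constants $1+2|\delta-\gamma|$, and Assumption~\ref{a:stable} holds.

The same identity gives $|\xi^k|\le\sqrt2s_k/\omega_k$ and $|\xi^k|\le R_k+\sqrt2s_k$. Use the first bound for $k\le j$ and the second for $k>j$. With $r:=\|\xi-U\xi\|$, we obtain
$$\|\xi\|\le\sqrt2\,r/\omega_j+R_j\quad\forall j\ge0.$$
If $r\ge1$, take $j=0$. If $0<r<1$, take $j$ with $r^\theta\le R_j<2r^\theta$, so that $\omega_j\ge r^{1-\theta}$. This proves \eqref{eq:EB} on $\HH$ with $\kappa=4$.

Let $\gamma_0:=1$ and $\gamma_{n+1}:=\gamma_n+(-1)^n\bar e_n/2$. This sequence converges in $\Gamma$, and $e_n=\bar e_n$. Write $x_n=(\xi_n,t_n)$ and start from $\xi_0^k:=R_k$, $t_0:=0$. Given $n$, choose $k\ge1$ with $e_n^\lambda/2\le R_k\le e_n^\lambda$. For $j\le n$ we have $\omega_k^2\le e_n\le e_j$, and so $1+e_j/2\ge|1+i\omega_k|$. By induction, $|\xi_j^k|\ge R_k$ for all $j\le n$. Consequently,
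$$t_{n+1}-t_n=\frac{e_n}2\|U\xi_n\|\ge\frac{e_nR_k}{2\sqrt2}\ge\frac{e_n^{1+\lambda}}6,$$
and $t_n\to+\infty$.
\end{proof}

In finite dimensions, the error bound is often automatic. As in \cite{BLT}, the reason is the \L ojasiewicz inequality. Here the relocators supply the uniformity in $\gamma$.

\begin{proposition}[Semialgebraic families]\label{p:semi}
Suppose $\HH=\RR^m$, $\Gamma$ is a compact interval, and $(x,\gamma)\mapsto T_\gamma x$ is continuous and semialgebraic. Then $(T_\gamma)_{\gamma\in\Gamma}$ is uniformly boundedly $\theta$-regular for some $\theta\in(0,1]$.
\end{proposition}
\begin{proof}
The functions $\phi(x,\gamma):=\|x-T_\gamma x\|$ and $\psi(x,\gamma):=\dist(x,\Fix T_\gamma)$ are semialgebraic on $\RR^m\times\Gamma$ and have the same zeros, and $\phi$ is continuous. To see that $\psi$ is continuous, let $(y_k,\delta_k)\to(x,\gamma)$. Comparison with $\Q{\delta_k}\gamma P_{\Fix T_\gamma}x$ gives $\limsup_k\psi(y_k,\delta_k)\le\psi(x,\gamma)$. The points $P_{\Fix T_{\delta_k}}y_k$ are therefore bounded. Their cluster points lie in $\Fix T_\gamma$, so $\liminf_k\psi(y_k,\delta_k)\ge\psi(x,\gamma)$.

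By \cite[Theorem~2.6.6]{BCR}, continuous semialgebraic functions on a locally closed semialgebraic set with $\phi^{-1}(0)\subseteq\psi^{-1}(0)$ satisfy $\psi^N=h\phi$ for some integer $N\ge1$ and some continuous $h$. As $h$ is bounded on compact sets, we can take $\theta=1/N$.
\end{proof}

\section{The relocated Douglas--Rachford algorithm}\label{s:DR}

Let $A_1,A_2$ be maximally monotone on $\HH$ with $\zer(A_1+A_2)\ne\emptyset$, and let $\Gamma\subseteq\RR_{++}$ be a compact interval. We use the following facts from \cite[eq.~(4), Lemmas~3.1 and~4.7]{ABDT}. The operator \eqref{eq:DR} is $\frac12$-averaged, and
$$\Fix T_\gamma=\{z+\gamma u:(z,u)\in\mathcal S\},\qquad\mathcal S:=\{(z,u):u\in A_1z,\ -u\in A_2z\}.$$
The operators $\Q\delta\gamma:=\frac\delta\gamma\Id+(1-\frac\delta\gamma)J_{\gamma A_1}$ are relocators with $\Lip\delta\gamma=\max\{1,\delta/\gamma\}$, and they map $z+\gamma u$ to $z+\delta u$ for every $(z,u)\in\gra A_1$. Thus $e_n=(\gamma_{n+1}-\gamma_n)_+/\gamma_n$. With the iterates \eqref{eq:iter} we associate the primal and dual sequences
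$$z_n:=J_{\gamma_nA_1}x_n,\qquad y_n:=J_{\gamma_nA_2}(2z_n-x_n),\qquad u_n:=(x_n-z_n)/\gamma_n.$$
Note that $z_{n+1}=J_{\gamma_nA_1}T_{\gamma_n}x_n$.

It is enough to verify the error bound for one stepsize. The proof uses a classical comparison of residuals, which for projections goes back to Gafni and Bertsekas \cite{GB}.

\begin{lemma}\label{l:one}
If $T_\delta$ is (boundedly) $\theta$-regular for some $\delta>0$, then $(T_\gamma)_{\gamma\in\Gamma}$ is uniformly (boundedly) $\theta$-regular.
\end{lemma}
\begin{proof}
Write $x=z+\gamma u$ with $(z,u)\in\gra A_1$, and put $x':=\Q\delta\gamma x$, $s:=x-T_\gamma x$ and $s':=x'-T_\delta x'$. Then $s/\gamma-u\in A_2(z-s)$ and $s'/\delta-u\in A_2(z-s')$. Monotonicity of $A_2$ and the Cauchy--Schwarz inequality give $(\|s'\|-\|s\|)(\gamma\|s'\|-\delta\|s\|)\le0$. Hence $\|s'\|\le\max\{1,\delta/\gamma\}\|s\|$. Since $x=\Q\gamma\delta x'$, we also have
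$$\dist(x,\Fix T_\gamma)\le\max\{1,\gamma/\delta\}\dist(x',\Fix T_\delta).$$
Both maxima are bounded on $\Gamma$, so \eqref{eq:EB} transfers from $(x',\delta)$ to $(x,\gamma)$. Finally, for $(\bar z,\bar u)\in\mathcal S$ we have $\|x'-\bar z-\delta\bar u\|\le\max\{1,\delta/\gamma\}\|x-\bar z-\gamma\bar u\|$, so $x'$ stays bounded when $x$ does.
\end{proof}

\begin{corollary}[Rates for relocated Douglas--Rachford]\label{c:DR}
Let $(\gamma_n)\subseteq\Gamma$. Suppose that some $T_\delta$ is $\theta$-regular, or that some $T_\delta$ is boundedly $\theta$-regular and $(x_n)$ is bounded. Then Theorem~\ref{t:main} applies. In its assertions, $\|x_n-c_n\|$ can be replaced by
$$\|z_n-z\|+\|y_n-z\|+\|u_n-u\|$$
for some $(z,u)\in\mathcal S$. In particular, if $\theta=1$ and $(\gamma_{n+1}-\gamma_n)_+\to0$, then $(z_n)$, $(y_n)$ and $(u_n)$ converge $R$-linearly.
\end{corollary}
\begin{proof}
The hypotheses of the theorem follow from Lemmas~\ref{l:stable}(a) and~\ref{l:one}. Each track has the form $c_n=z+\gamma_nu$ with $(z,u)\in\mathcal S$. Monotonicity of $A_1$ gives
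$$\|z_n-z\|^2+\gamma_n^2\|u_n-u\|^2\le\|x_n-c_n\|^2,$$
and \eqref{eq:avg} gives $\|y_n-z_n\|=\|x_n-T_{\gamma_n}x_n\|\le\|x_n-c_n\|$.
\end{proof}

\begin{remark}
Under the assumptions on $A_1,A_2$ in \cite[Corollaries~4.3 and~4.6]{AST}, the family is uniformly $1$-regular \cite[Lemmas~3.3, 4.2 and~4.5]{AST}. The linear convergence of the primal and dual sequences, proved there for linearly convergent stepsizes, therefore also holds for sequences such as $\gamma_n=2+\sin\sqrt n$.
\end{remark}

The relocators in Proposition~\ref{p:necessary} were designed to behave badly. We now show that the standard Douglas--Rachford relocators already attain the exponents of Theorem~\ref{t:main}.

\begin{theorem}[Sharpness for relocated Douglas--Rachford]\label{t:sharp}
Let $\HH=\RR^3$ and $\Gamma=[\frac12,2]$.
\begin{enumerate}[(i)]
\item For each $\theta\in(0,1)$ there are continuous monotone operators $A_1,A_2$, with $(T_\gamma)_{\gamma\in\Gamma}$ uniformly $\theta$-regular, that have the following property. For every $a\in(0,1]$ there exist $x_0$ and $(\gamma_n)\subseteq\Gamma$ with
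$$\gamma_n\to1,\qquad|\gamma_{n+1}-\gamma_n|=O(n^{-a}),\qquad\limsup_{n\to\infty}n^{a\lambda}d_n>0,$$
and such that:
\begin{enumerate}[(a)]
\item if $a(1+\lambda)>1$, then $\limsup_nn^{a(1+\lambda)-1}\|z_n-z\|>0$ for every $z\in\RR^3$;
\item if $a(1+\lambda)\le1$, then $(x_n)$ and $(z_n)$ are bounded and do not converge.
\end{enumerate}
\item There is an absolute constant $C$ such that, for arbitrarily large $\kappa$, there exist linear monotone $A_1,A_2$, a point $x_0$ and $(\gamma_n)\subseteq\Gamma$ for which $(T_\gamma)_{\gamma\in\Gamma}$ is uniformly $1$-regular with constant $\kappa$, $\sup_ne_n\le C/\kappa^2$, and $(d_n)$ is unbounded.
\end{enumerate}
\end{theorem}

Part (ii) complements Theorem~\ref{t:main}(i), which for $\alpha=\frac12$ gives linear convergence whenever $\sup_ne_n\le1/(2\kappa^2)$.

The construction uses the classical mechanism of parametric resonance. The iterates rotate slowly around a line of solutions. Varying the stepsize at twice the frequency of rotation changes their distance to the line, and varying it at the frequency of rotation moves them along the line.

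Identify $\RR^3$ with $\CC\times\RR$, and let $w:=(1,1)/\sqrt2\in\CC\times\RR$. Let $P$ be the orthogonal projection onto $\RR w$, and let $Av:=w\times v$ be the cross product. Then $A^*=-A$ and $A^2=-(\Id-P)$. Put $V:=P+\sqrt2(\Id-P)$, and let $Kv\in\CC$ be the first component of $Vv$, so that $K^*\zeta=V(\zeta,0)$. Consider a map $f\colon\CC\to\CC$ such that
\begin{equation}\label{eq:f}
f\text{ is continuous and monotone, and}\quad0<|f(\eta)|\le|\eta|/40\quad\forall\eta\ne0.
\end{equation}
Define
$$A_1:=A,\qquad A_2:=K^*\circ f\circ K-A.$$
Both operators are continuous and monotone, hence maximally monotone.

\begin{lemma}\label{l:dyn}
Assume \eqref{eq:f}. Given $x\in\RR^3$ and $\gamma=1+\epsilon\in[\frac12,2]$, put $z:=J_{\gamma A_1}x$, $y:=J_{\gamma A_2}(2z-x)$, $z^+:=J_{\gamma A_1}T_\gamma x$, $\xi:=Kz$, $\eta:=Ky$ and $r:=\|x-T_\gamma x\|$. Then
\begin{equation}\label{eq:dyn}
Vz^+=Vz-(f(\eta),0)-\frac\epsilon2\re f(\eta)\,(1,1)+\frac{\epsilon^2}{1+\gamma^2}(\Id-P)(f(\eta),0).
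\end{equation}
Moreover,
\begin{gather}
|\eta-\xi|\le4|f(\eta)|,\qquad|\eta|\le2|\xi|,\qquad|f(\eta)|\le3r,\label{eq:comp1}\\
|\xi|/2\le\dist(x,\Fix T_\gamma)\le3|\xi|\le3|\eta|+36r.\label{eq:comp2}
\end{gather}
\end{lemma}
\begin{proof}
We have $x=(\Id+\gamma A)z$ and $2z-x=(\Id-\gamma A)z$. The definitions of $y$ and $z^+$ thus read
$$(\Id-\gamma A)(y-z)=-\gamma V(f(\eta),0),\qquad(\Id+\gamma A)(z^+-z)=y-z.$$
Since $(\Id-\gamma A)(\Id+\gamma A)=P+(1+\gamma^2)(\Id-P)$, it follows that
$$V(z^+-z)=-\Bigl(\gamma P+\frac{2\gamma}{1+\gamma^2}(\Id-P)\Bigr)(f(\eta),0).$$
This is \eqref{eq:dyn}, because $\frac{2\gamma}{1+\gamma^2}=1-\frac{\epsilon^2}{1+\gamma^2}$ and $P(\zeta,0)=\frac12\re\zeta\,(1,1)$.

The singular values of $\Id\pm\gamma A$ lie in $[1,\sqrt{1+\gamma^2}]$, and those of $V$ lie in $[1,\sqrt2]$. As $r=\|y-z\|$, we get $|f(\eta)|/\sqrt5\le r\le2\sqrt2|f(\eta)|$ and $|\eta-\xi|\le\sqrt2r\le4|f(\eta)|\le|\eta|/10$. This proves \eqref{eq:comp1}. It also shows that $r=0$, $\eta=0$ and $\xi=0$ are equivalent. Hence $\Fix T_\gamma$ is the image of $\{0\}\times\RR$ under $(\Id+\gamma A)V^{-1}$. This map sends $Vz$ to $x$ and has singular values in $[\frac12,3]$, which together with \eqref{eq:comp1} gives \eqref{eq:comp2}.
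\end{proof}

Along the iteration we write $(\xi_n,t_n):=Vz_n$ and $\eta_n:=Ky_n$. The next lemma shows that, during one revolution, the stepsizes can push $|\xi_n|$ and $t_n$ in independently chosen directions.

\begin{lemma}[One cycle]\label{l:cycle}
There are absolute constants $B\ge1$ and $N_0$ with the following property. Let $N\ge N_0$ be an integer, $\omega:=2\pi/N$ and $R>0$. Suppose $f$ satisfies \eqref{eq:f} and
\begin{equation}\label{eq:plateau}
|f(\eta)+i\omega\eta|\le3\omega^2R\quad\text{whenever }|\eta|\le R.
\end{equation}
Suppose $\gamma_n=1$ and $R/8\le|\xi_n|\le3R/8$, and let $\sigma,\tau\in\{-1,1\}$. Then one can choose $\gamma_{n+1},\dots,\gamma_{n+N}\in[\frac12,2]$, with $\gamma_{n+N}=1$, such that
$$\sigma(|\xi_{n+N}|-|\xi_n|)\ge\omega R,\qquad\tau(t_{n+N}-t_n)\ge\omega R,$$
and, for $n<j\le n+N$,
$$|\gamma_j-1|\le4B\omega,\qquad|\gamma_j-\gamma_{j-1}|\le3B\omega^2,\qquad\bigl||\xi_j|-|\xi_n|\bigr|+|t_j-t_n|\le R/8.$$
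\end{lemma}
\begin{proof}
We fix $B$ at the end of the proof, and then $N_0$ in terms of $B$. We require $N_0\ge5$ and $B^2\omega\le1/8$. The constants $C_1,C_2$ and those implied by $O(\cdot)$ are absolute; in particular, they do not depend on $B$.

Take $n=0$, write $\xi_0=\varrho e^{i\varphi_0}$ with $\varrho=|\xi_0|$, and put $\varphi_j:=\varphi_0+j\omega$. Define
$$h(s):=\sigma\sin2s+\tau\sin s,\qquad\epsilon_j:=B\omega\bigl(h(\varphi_0)-h(\varphi_j)\bigr),\qquad\gamma_j:=1+\epsilon_j.$$
Then $\epsilon_0=\epsilon_N=0$, $|\epsilon_j|\le4B\omega\le\frac12$, $|\epsilon_{j+1}-\epsilon_j|\le3B\omega^2$ and $\epsilon_j^2=O(\omega)$. Since $\sum_{j=0}^{N-1}e^{ik\varphi_j}=0$ for $1\le|k|\le4$, we also have
\begin{equation}\label{eq:orth}
\sum_{j=0}^{N-1}\epsilon_j\sin2\varphi_j=-\pi B\sigma,\qquad\sum_{j=0}^{N-1}\epsilon_j\sin\varphi_j=-\pi B\tau.
\end{equation}

Suppose $j<N$ and $|\xi_j|\le R/2$. By \eqref{eq:comp1} and \eqref{eq:plateau}, we get in turn $|\eta_j|\le R$, $f(\eta_j)=O(\omega R)$, $\eta_j-\xi_j=O(\omega R)$ and $f(\eta_j)=-i\omega\xi_j+O(\omega^2R)$. Substituting into \eqref{eq:dyn} and using $1+i\omega=e^{i\omega}+O(\omega^2)$ gives
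\begin{equation}\label{eq:lin}
\xi_{j+1}-e^{i\omega}\xi_j=-\frac{\epsilon_j\omega}2\im\xi_j+O(\omega^2R),\qquad t_{j+1}-t_j=-\frac{\epsilon_j\omega}2\im\xi_j+O(\omega^2R).
\end{equation}
Both right-hand sides are $O(B\omega^2R)$. Hence, for $j\le N$,
\begin{equation}\label{eq:close}
|\xi_j-\varrho e^{i\varphi_j}|+|t_j-t_0|\le C_1B\omega R,
\end{equation}
provided $|\xi_l|\le R/2$ for all $l<j$. Take $N_0$ so large that $C_1B\omega\le1/8$. Then \eqref{eq:close} implies $|\xi_j|\le R/2$. By induction, \eqref{eq:lin} and \eqref{eq:close} hold throughout the cycle, which proves the last inequality of the lemma.

By \eqref{eq:close}, replacing $\im\xi_j$ with $\varrho\sin\varphi_j$ in \eqref{eq:lin} causes an error $O(B^2\omega^3R)=O(\omega^2R)$. Summing the second relation and using \eqref{eq:orth} gives
$$t_N-t_0=\frac\pi2\tau B\omega\varrho+O(\omega R).$$
Multiply the first relation by $e^{-i\varphi_{j+1}}$. On the right, this factor can be replaced with $e^{-i\varphi_j}$ at a cost $O(B\omega^3R)=O(\omega^2R)$. Summing gives
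$$Z:=e^{-i\varphi_N}\xi_N-\varrho=-\frac{\omega\varrho}2\sum_{j=0}^{N-1}\epsilon_je^{-i\varphi_j}\sin\varphi_j+O(\omega R).$$
Now $|\xi_N|=|\varrho+Z|$, and $0\le|\varrho+Z|-\varrho-\re Z\le|Z|^2/(2\varrho)$. By \eqref{eq:close} and $\varrho\ge R/8$, the last quantity is $O(B^2\omega^2R)=O(\omega R)$. Computing $\re Z$ from \eqref{eq:orth}, we find
$$|\xi_N|-|\xi_0|=\frac\pi4\sigma B\omega\varrho+O(\omega R).$$
Thus $\sigma(|\xi_N|-|\xi_0|)$ and $\tau(t_N-t_0)$ are both at least $(\pi B/32-C_2)\omega R$. Taking $B:=32(C_2+1)/\pi$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
(i) \emph{Step 1: the operators.} We need a monotone $f$ that satisfies \eqref{eq:plateau} at infinitely many scales. For $R>0$, define $G_R(\eta):=0$ if $|\eta|\le R$, and otherwise
$$G_R(\eta):=\frac{s(R-is)}{|\eta|^2}\,\eta,\qquad s:=\sqrt{|\eta|^2-R^2}.$$
This map is continuous. If $|\eta|>R$, then $\zeta:=G_R(\eta)$ satisfies $|\zeta|=s$ and $\eta=i\zeta+R\zeta/|\zeta|$. Thus $\eta\in iG_R(\eta)+R\,\partial|\cdot|(G_R(\eta))$ for every $\eta$. Since $\zeta\mapsto i\zeta+R\,\partial|\cdot|(\zeta)$ is monotone, so is $G_R$. The same formulas give, for $\eta\ne0$,
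\begin{equation}\label{eq:G}
|G_R(\eta)|\le|\eta|,\qquad|G_R(\eta)+i\eta|\le R,\qquad-\im\frac{G_R(\eta)}\eta=\Bigl(1-\frac{R^2}{|\eta|^2}\Bigr)_+.
\end{equation}
Choose integers $N_k\ge N_0$, $k\ge1$, such that $\omega_k:=2\pi/N_k$ and $R_k:=\omega_k^{2\lambda}$ satisfy
$$\omega_1\le\tfrac1{80},\qquad R_1\le\tfrac12,\qquad\omega_{k+1}\le\omega_k^{2+1/(2\lambda)}.$$
Then $R_{k+1}\le\omega_kR_k$ and $\sum_{j>k}\omega_j\le2\omega_k^2$. Define
$$f:=\sum_{k\ge1}\omega_kG_{R_{k+1}}.$$
The series converges locally uniformly, so $f$ is continuous and monotone, and $|f(\eta)|\le|\eta|/40$. If $|\eta|\le R_k$, the first $k-1$ terms vanish, and \eqref{eq:G} gives
$$|f(\eta)+i\omega_k\eta|\le\omega_kR_{k+1}+2\omega_k^2R_k\le3\omega_k^2R_k.$$
So \eqref{eq:plateau} holds for each pair $(\omega_k,R_k)$.

Given $\eta\ne0$, let $k\ge1$ be the smallest index with $|\eta|\ge2R_{k+1}$. The last formula in \eqref{eq:G} gives $|f(\eta)|\ge\frac34\omega_k|\eta|$, so \eqref{eq:f} holds. If $k\ge2$, then $|\eta|<2R_k$ and therefore $\omega_k\ge(|\eta|/2)^{1/(2\lambda)}$. Since $1+1/(2\lambda)=1/\theta$, there is $c>0$ with $|f(\eta)|\ge c\min\{|\eta|,|\eta|^{1/\theta}\}$ on $\CC$. By \eqref{eq:comp1} and \eqref{eq:comp2}, $(T_\gamma)_{\gamma\in\Gamma}$ is uniformly $\theta$-regular.

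\emph{Step 2: the stepsizes.} Fix $a\in(0,1]$. Put $m_k:=\lceil\omega_k^{1-2/a}\rceil$ and $L_k:=m_kN_k$, so that
$$\omega_k^{-2/a}\le L_k\le4\pi\omega_k^{-2/a}.$$
We proceed in stages. Stage $k$ starts at an index $n_k$ with $\gamma_{n_k}=1$ and $R_k/8\le|\xi_{n_k}|\le R_k/4$. For the first stage, take $n_1:=0$, $\gamma_0:=1$, and $x_0$ such that $(\xi_0,t_0)=(R_1/4,0)$.

Stage $k$ begins with $2m_k$ cycles from Lemma~\ref{l:cycle}, with parameters $(\omega_k,R_k)$. We take $\sigma=1$ if the cycle starts with $|\xi_n|\le R_k/4$, and $\sigma=-1$ otherwise. Each cycle then ends with $|\xi_n|\in[R_k/8,3R_k/8]$, so the lemma can be applied again. The signs $\tau$ are chosen in Step~3.

After these cycles, $|\xi_n|\ge R_k/8>R_{k+1}/4$. We now hold $\gamma_n=1$ until the first index $n_{k+1}$ at which $|\xi_n|\le R_{k+1}/4$. During this wait, \eqref{eq:dyn} and \eqref{eq:comp1} show that $t_n$ is constant and $|\xi_{n+1}-\xi_n|\le|\xi_n|/20$. Hence $|\xi_{n_{k+1}}|\ge R_{k+1}/8$, as the next stage requires. By \eqref{eq:comp2}, $d_n\le1$ when the wait begins, and $|\xi_n|\le2d_n$ throughout. Lemmas~\ref{l:step}(ii) and~\ref{l:rec}(ii), with $\ell_n=1$, therefore show that the wait is finite, of length
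$$O(R_{k+1}^{-1/\lambda})=O(\omega_{k+1}^{-2})=O(L_{k+1}).$$
Since $\omega_k^{-2/a}$ grows at least geometrically, we conclude that $n_k+2L_k=O(L_k)$.

The stepsize changes only at indices with $n_k\le n<n_k+2L_k$ for some $k$. There,
$$|\gamma_n-1|\le4B\omega_k,\qquad|\gamma_{n+1}-\gamma_n|\le3B\omega_k^2=O(L_k^{-a})=O(n^{-a}).$$
At $n=n_k+2L_k\ge\omega_k^{-2/a}$, \eqref{eq:comp2} gives $d_n\ge R_k/16\ge n^{-a\lambda}/16$. This proves the three displayed assertions in (i).

\emph{Step 3: the drift.} In stage $k$, any $m_k$ consecutive cycles with the same sign $\tau$ move $t_n$ in that direction by at least
\begin{equation}\label{eq:move}
m_k\omega_kR_k\ge\omega_k^{2+2\lambda-2/a}=\bigl(\omega_k^{-2/a}\bigr)^{1-a(1+\lambda)}.
\end{equation}
Suppose $a(1+\lambda)>1$, and always take $\tau=1$. Let $z\in\RR^3$, and let $t$ be the last component of $Vz$. Both $n_k+L_k$ and $n_k+2L_k$ are at least $\omega_k^{-2/a}$. By \eqref{eq:move}, one of these two indices $n$ satisfies
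$$\sqrt2\|z_n-z\|\ge|t_n-t|\ge\tfrac12n^{1-a(1+\lambda)}.$$
This holds for every $k$, which proves (a).

Suppose $a(1+\lambda)\le1$. Use $\tau=1$ until a cycle ends with $t_n\ge1$, then $\tau=-1$ until a cycle ends with $t_n\le0$, and so on. The right-hand side of \eqref{eq:move} is at least $1$ for every $k$, so the sign switches infinitely often. Hence $(t_n)$ does not converge. It stays in $[-1,2]$, since it moves by at most $R_1/8$ within a cycle. Also $\xi_n\to0$, by Theorem~\ref{t:main}(ii) and \eqref{eq:comp2}. Thus $(z_n)$ is bounded and does not converge. The same holds for $x_n=(\Id+\gamma_nA)z_n$ because $\gamma_n\to1$. This proves (b).

(ii) Take $N\ge N_0$ with $\omega:=2\pi/N\le1/40$, and let $f(\eta):=-i\omega\eta$. By \eqref{eq:comp1} and \eqref{eq:comp2}, $\dist(x,\Fix T_\gamma)\le(9/\omega+36)r$. The family is therefore uniformly $1$-regular with $\kappa:=10/\omega$. Condition \eqref{eq:plateau} holds for every $R$. Starting from $\gamma_0=1$ and $\xi_0\ne0$, apply Lemma~\ref{l:cycle} repeatedly with $\sigma=\tau=1$ and $R:=4|\xi_n|$. Each cycle multiplies $|\xi_n|$ by at least $1+4\omega$, so $(d_n)$ is unbounded. Finally, $e_n\le6B\omega^2=600B/\kappa^2$.
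\end{proof}

\section{The relocated Malitsky--Tam algorithm}\label{s:MT}

We turn to $N\ge2$ maximally monotone operators $A_1,\dots,A_N$ with $\zer(\sum_iA_i)\ne\emptyset$. Given $\alpha\in(0,1)$, the method of Malitsky and Tam \cite{MT} acts on $\mathbf x=(x^1,\dots,x^{N-1})\in\HH^{N-1}$ by $T_\gamma\mathbf x:=\mathbf x+\alpha(z^{i+1}-z^i)_{i=1}^{N-1}$, where
\begin{equation}\label{eq:MT}
\left\{\begin{aligned}
z^1&:=J_{\gamma A_1}x^1,\\
z^i&:=J_{\gamma A_i}(z^{i-1}+x^i-x^{i-1})\quad(1<i<N),\\
z^N&:=J_{\gamma A_N}(z^1+z^{N-1}-x^{N-1}).
\end{aligned}\right.
\end{equation}
By \cite[Section~4]{MT}, $T_\gamma$ is $\alpha$-averaged and has fixed points, and at a fixed point all the $z^i$ equal the same zero of $\sum_iA_i$. By \cite[Proposition~5.5]{ABDT}, relocators are given by
$$\Q\delta\gamma\mathbf x:=\mathbf x+\frac{\delta-\gamma}\gamma\bigl(x^i-J_{\gamma A_1}x^1\bigr)_{i=1}^{N-1}.$$
Since $J_{\gamma A_1}$ is nonexpansive, we may take $\Lip\delta\gamma:=1+(1+\sqrt{N-1})|\delta-\gamma|/\gamma$. On a compact interval, $e_n$ is then comparable to $|\gamma_{n+1}-\gamma_n|$. Let $(\mathbf x_n)$ be generated by \eqref{eq:iter}, and let $z_n^i$ be given by \eqref{eq:MT} at $(\mathbf x_n,\gamma_n)$.

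\begin{corollary}[Rates for relocated Malitsky--Tam]\label{c:MT}
Let $\Gamma\subseteq\RR_{++}$ be a compact interval and $(\gamma_n)\subseteq\Gamma$. Suppose that $(T_\gamma)_{\gamma\in\Gamma}$ is uniformly $\theta$-regular, or that it is uniformly boundedly $\theta$-regular and $(\mathbf x_n)$ is bounded. Then Theorem~\ref{t:main} applies. In its assertions, the distance to the track can be replaced by $\max_i\|z_n^i-z\|$ for some $z\in\zer(\sum_iA_i)$.
\end{corollary}
\begin{proof}
Assumption~\ref{a:stable} holds by Lemma~\ref{l:stable}(a). Let $(\mathbf c_n)$ be a track. The first component of $\Q\delta\gamma$ is the Douglas--Rachford relocator, so $z:=J_{\gamma_nA_1}c_n^1$ does not depend on $n$. As $\mathbf c_n\in\Fix T_{\gamma_n}$, all the points \eqref{eq:MT} computed at $(\mathbf c_n,\gamma_n)$ equal $z$, and $z\in\zer(\sum_iA_i)$. Nonexpansiveness of the resolvents and induction on $i$ then give $\|z_n^i-z\|\le(2i-1)\|\mathbf x_n-\mathbf c_n\|$.
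\end{proof}

\begin{remark}
Under the Lipschitz and strong monotonicity assumptions of \cite[Corollary~5.5]{AST}, the family is uniformly $1$-regular \cite[Lemmas~3.3 and~5.2]{AST}. Each $(z_n^i)$ therefore converges $R$-linearly as soon as $\gamma_{n+1}-\gamma_n\to0$. If instead $\HH$ is finite-dimensional and the $A_i$ have semialgebraic graphs, then $(x,\gamma)\mapsto J_{\gamma A_i}x$ is semialgebraic, and it is continuous by \cite[Proposition~3.4]{ABDT}. Proposition~\ref{p:semi} then provides the bounded regularity in Corollaries~\ref{c:DR} and~\ref{c:MT}.
\end{remark}

\section{Conclusion}\label{s:concl}

The exponent of an error bound determines how much stepsize variation a relocated fixed-point iteration tolerates. A linear error bound requires only $e_n\to0$, and it gives linear convergence of the solution estimates even when the stepsizes have no limit. For $\theta<1$, the condition is summability of $e_n^{1+\lambda}$. The power $1+\lambda$ tends to the classical value $1$ as $\theta\to0$, and to infinity as $\theta\to1$. This answers the question on H\"older regularity in \cite{AST}.

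Our lower bounds concern general monotone operators. The operators in Theorem~\ref{t:sharp} are not subdifferentials, and the construction for $\theta<1$ uses infinitely many scales. We therefore do not claim that the exponents are optimal for convex minimization or for semialgebraic problems. It would be of interest to find the stepsize thresholds for those classes.

\end{document}
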